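\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\sh}{\operatorname{sh}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}

\title{A Parity Approach to Compressing Maximum Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Rubinstein \& Rubinstein's \emph{A Geometric Approach to
Sample Compression} asserts that every $d$-contractible arrangement of
piecewise-linear hyperplanes can be corner-peeled. Its principal consequence is
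that every finite maximum class of VC dimension $d$ has an unlabeled compression
scheme of size $d$. The peeling assertion cannot be proved: it is false, as
Chalopin, Chepoi, Moran \& Warmuth showed using an example of Hall. The
consequence is known to be true. This paper gives short, self-contained proofs of
both facts. For compression, we show that two incidence matrices, one of cubes
and one of forbidden labels, satisfy $AB=I$ modulo $2$. The diagonal of $BA=I$
then says that every sample can be compressed. For peeling, we construct a
maximum class of VC dimension $5$ whose failure to peel can be checked by hand,
together with an arrangement that represents it.
\end{abstract}

\section{Introduction}

A concept class is \emph{maximum} when it is as large as Sauer's Lemma allows.
These classes have long been the test case for the question of \citet{LW86},
whether a sample labeled by a class of VC dimension $d$ can be recovered from
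about $d$ of its points. \citet{FW95} showed that $d$ labeled points suffice for
maximum classes. \citet{KW07} studied schemes that discard the labels, and
proposed to obtain them by peeling vertices off the one-inclusion graph.

\citet{RR09} approached peeling through arrangements of piecewise-linear (PL)
hyperplanes. They made two assertions, of which the first is their main theorem
and the second is its intended application.
\begin{enumerate}
\item[(P)] The class of every $d$-contractible PL arrangement in a ball can be
$d$-corner-peeled. In particular, so can every finite $d$-maximum class.
\item[(C)] Every finite $d$-maximum class has a representation mapping, and hence
an unlabeled compression scheme of size $d$.
\end{enumerate}
\emph{Assertion (P) is false, so no proof of the main theorem as stated exists.}
\citet{CCMW22} observed that a construction of \citet{H04} gives a $3$-maximum
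class with no corner, which they supply as a file of $299$ concepts. The error is
acknowledged by \citet{RR22}. In this paper we give a simpler proof of (C), at
full strength, and a disproof of (P) that needs no computation.

We know of three earlier proofs of (C). \citet{CCMW22} match each top-dimensional
cube of a maximum class with the vertex of that cube whose label is forbidden in
a maximum subclass. They prove by induction that the matching is a bijection, and
assemble a scheme recursively. \citet{RR22} shorten this argument and extend it to
ample classes of VC dimension $d$ that contain a $(d-1)$-maximum class. Most
recently \citet{G26} proved that clashes need only be excluded inside shattered
sets, from which (C) also follows. That proof uses induction on projections and
reductions, a count of multiplicities, and the connectivity of the cube.

We keep the matching rule of Chalopin et al. Our contribution is its verification,
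which becomes a single product of matrices (Section~\ref{sec:compress}). The
argument treats cubes of all dimensions at once, and shows directly that each
sample is compressed. The non-clashing condition follows without a separate
check. The only inductions are in two short known lemmas, whose proofs we include.
One of our matrices is modeled on the graph of concepts and forbidden labels used
by \citet{KW07}, and linear algebra has been applied to shattering at least since
\citet{FP83}.

Next we construct a $5$-maximum class in $\{0,1\}^{12}$ that cannot be
corner-peeled (Section~\ref{sec:counter}). Hall's example is sharper, as it has VC
dimension $3$ and no corner at all. The advantage of ours is that it can be
verified in about a page. Its six-dimensional building block was obtained by
adapting the cycling oriented matroid programs of Edmonds, Fukuda and Mandel
\citep[see][Chapter~10]{BLSWZ99} and the cyclic orientation of the $3$-cube due to
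\citet{SW78}. Finally we represent the class by a PL arrangement
(Section~\ref{sec:PL}), so that (P) is refuted in its original form. No result of
\citet{RR09} is used anywhere.

\section{Background}

\subsection{Concept Classes and Shattering}

A \emph{concept class} is a set $C\subseteq\{0,1\}^n$. The elements of
$[n]=\{1,\ldots,n\}$ are called \emph{colors}. Two concepts are \emph{neighbors}
if they differ in one color, and this relation defines the \emph{one-inclusion
graph}. For $S\subseteq[n]$ we write $c|_S$ for the restriction of $c$ to $S$, and
$C|_S=\{c|_S: c\in C\}$. An \emph{$S$-cube} consists of all $2^{|S|}$ vectors with
prescribed values outside $S$.

The class $C$ \emph{shatters} $S$ if $C|_S=\{0,1\}^S$. Otherwise any element of
$\{0,1\}^S\setminus C|_S$ is a \emph{forbidden label} of $C$ on $S$. We write
$\sh(C)$ for the family of shattered sets. The empty class shatters nothing, not
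even $\emptyset$. Put $\Phi_d(n)=\sum_{i=0}^d\binom ni$, with $\Phi_{-1}(n)=0$.

\begin{definition}
A class $C\subseteq\{0,1\}^n$ is \emph{ample} if $|C|=|\sh(C)|$. For
$-1\le d\le n$, it is \emph{$d$-maximum} if it shatters no set of size $d+1$ and
$|C|=\Phi_d(n)$. The \emph{VC dimension} of a nonempty class is the largest size
of a set that it shatters.
\end{definition}

For $n\geq1$ and $b\in\{0,1\}$ let $C_b=\{u:(u,b)\in C\}$. The class $C_0\cap C_1$
is the \emph{reduction} of $C$ in color $n$, and reductions in other colors are
defined likewise. The next lemma is classical \citep{L83,P85,BR95,BCDK06}.

\begin{lemma}\label{lem:classical}
Every class satisfies $|C|\le|\sh(C)|$. An ample class $C$ contains an $S$-cube
for each $S\in\sh(C)$. If $C$ is ample and $n\geq 1$, then $C_0$, $C_1$ and
$R=C_0\cap C_1$ are ample, and $R$ shatters $S\subseteq[n-1]$ if and only if $C$
shatters $S\cup\{n\}$.
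\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Let $\Sigma_b=\sh(C_b)$.
For $S\subseteq[n-1]$, the class $C$ shatters $S$ exactly when $C_0\cup C_1$ does,
and shatters $S\cup\{n\}$ exactly when $S\in\Sigma_0\cap\Sigma_1$. Thus
$|\sh(C)|=|\sh(C_0\cup C_1)|+|\Sigma_0\cap\Sigma_1|$. Since
$\sh(C_0\cup C_1)\supseteq\Sigma_0\cup\Sigma_1$ and
$\Sigma_0\cap\Sigma_1\supseteq\sh(R)$, we get
\begin{align*}
|\sh(C)|&\ge|\Sigma_0|+|\Sigma_1|\ge|C_0|+|C_1|=|C|,\\
|\sh(C)|&\ge|\sh(C_0\cup C_1)|+|\sh(R)|\ge|C_0\cup C_1|+|R|=|C|.
\end{align*}
If $C$ is ample then equality holds throughout, which gives the last assertion.
It remains to find the cubes. If $S=\emptyset$ is shattered, take any concept.
Otherwise we may renumber the colors so that $n\in S$. Then $R$ contains an
$(S\setminus\{n\})$-cube by induction, and its product with $\{0,1\}$ lies in $C$.
\end{proof}

The first assertion contains Sauer's Lemma: a class that shatters no $(d+1)$-set
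has at most $\Phi_d(n)$ concepts. It also shows that a $d$-maximum class is ample
and shatters every set of size at most $d$. Such a class therefore contains an
$S$-cube whenever $|S|\le d$, and for $d\ge1$ its reductions are $(d-1)$-maximum.

\subsection{Unlabeled Compression Schemes}

A \emph{sample} of $C$ is a set $Y\subseteq[n]$ together with a labeling
$u\in C|_Y$.

\begin{definition}
An \emph{unlabeled compression scheme of size $d$} for $C$ is a map $\rho$ from
the sets of at most $d$ colors to $\{0,1\}^n$, such that for every sample $(Y,u)$
some $S\subseteq Y$ with $|S|\le d$ satisfies $\rho(S)|_Y=u$. The scheme is
\emph{proper} if $\rho$ takes its values in $C$.
\end{definition}

The compressor keeps only $S$, and the reconstructor returns $\rho(S)$. Following
\citet{KW07}, a \emph{representation mapping} of a $d$-maximum class $C$ is a
bijection $r$ from $C$ to the sets of at most $d$ colors which is
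\emph{non-clashing}: distinct $c,c'\in C$ differ somewhere on $r(c)\cup r(c')$.

\section{Preliminaries}

\subsection{Flags of Maximum Classes}

Both the compression scheme and the counterexample are built from nested maximum
classes.

\begin{definition}
A \emph{flag} of a $d$-maximum class $C$ is a chain
$\emptyset=F_{-1}\subset F_0\subset\cdots\subset F_d=C$ in which each $F_k$ is
$k$-maximum.
\end{definition}

The existence of flags is known; it is used, for instance, by \citet{RRB14}.

\begin{lemma}\label{lem:flag}
Every maximum class has a flag.
\end{lemma}

\begin{proof}
We show by induction on $d\ge0$ that a $d$-maximum class $C$ contains a
$(d-1)$-maximum class $D$. For $d=0$ take $D=\emptyset$. For $d\ge1$, the
reduction $R=C_0\cap C_1$ is $(d-1)$-maximum, so it contains a $(d-2)$-maximum
class $E$. Put $D=(R\times\{0\})\cup(E\times\{1\})\subseteq C$. For
$S\subseteq[n-1]$, the class $D$ shatters $S$ only if $R$ does, and shatters
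$S\cup\{n\}$ only if $E$ shatters $S$. So $D$ shatters no $d$-set, and
$|D|=\Phi_{d-1}(n-1)+\Phi_{d-2}(n-1)=\Phi_{d-1}(n)$.
\end{proof}

\subsection{An Obstruction to Corner-Peeling}

\begin{definition}
A concept $c\in C$ is a \emph{corner} if some cube contained in $C$ contains $c$
and all its neighbors in $C$. The class can be \emph{corner-peeled} if its
concepts can be deleted one at a time, each being a corner of the class remaining
at that time. It can be \emph{$d$-corner-peeled} if, in addition, each concept has
at most $d$ neighbors when deleted.
\end{definition}

Such a cube is necessarily the unique largest cube of $C$ through $c$, so this
agrees with the definition of \citet{RR09}. Two distinct neighbors $a,b$ of a
vertex $z$ span a square with it. The \emph{fourth vertex} of this square is
$a+b+z$, with addition modulo $2$.

\begin{lemma}\label{lem:stuck}
Let $Z\subseteq C$ be nonempty. Suppose that every $z\in Z$ has two neighbors in
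$Z$ for which the fourth vertex lies outside $C$. Then $C$ cannot be corner-peeled.
\end{lemma}

\begin{proof}
When the first vertex of $Z$ is deleted, its two given neighbors are still present.
Any cube containing these three vertices contains the fourth, so is not contained
in $C$.
\end{proof}

\section{Compressing Finite Maximum Classes}\label{sec:compress}

Let $C\subseteq\{0,1\}^n$ be $d$-maximum with $d\geq0$, and fix a flag of $C$. For
each set $S$ of $k\le d$ colors, choose
\begin{itemize}
\item an $S$-cube $Q_S\subseteq F_k$, which exists by Lemma~\ref{lem:classical}; and
\item a forbidden label $f_S$ of $F_{k-1}$ on $S$, which exists because $F_{k-1}$
shatters no $k$-set.
\end{itemize}
Let $\rho(S)\in C$ be the unique vertex of $Q_S$ whose restriction to $S$ is $f_S$.

\begin{theorem}\label{thm:main}
For every $Y\subseteq[n]$, the map $S\mapsto\rho(S)|_Y$ is a bijection from
$\{S\subseteq Y:|S|\le d\}$ onto $C|_Y$.
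\end{theorem}

\begin{corollary}\label{cor:compress}
Every finite $d$-maximum class has a proper unlabeled compression scheme of size
$d$, and a representation mapping.
\end{corollary}

\begin{proof}
Surjectivity in Theorem~\ref{thm:main} says that $\rho$ is a compression scheme.
The case $Y=[n]$ shows that $r=\rho^{-1}$ is a bijection from $C$ to the sets of
at most $d$ colors. Injectivity for $Y=r(c)\cup r(c')$ is the non-clashing
condition.
\end{proof}

\begin{example}
A $1$-maximum class is a tree with one edge of each color, and a flag is a choice
of root. Here $\rho(\emptyset)$ is the root, and $\rho(\{i\})$ is the end of the
edge of color $i$ that is farther from the root.
\end{example}

\subsection{Proof of the Compression Theorem}

Fix $Y$ and let $\cS=\{S\subseteq Y:|S|\le d\}$. Over the field $\Z_2$, define an
$\cS\times C|_Y$ matrix $A$ and a $C|_Y\times\cS$ matrix $B$ by
\[
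A_{S,u}=1\iff u\in Q_S|_Y,\qquad\qquad B_{u,T}=1\iff u|_T=f_T .
\]
Since $S\subseteq Y$, the set $Q_S|_Y$ is an $S$-cube contained in $C|_Y$. The
entry $(AB)_{S,T}$ counts, modulo $2$, the vertices $u$ of this cube with
$u|_T=f_T$. There are three cases.
\begin{enumerate}
\item If $S=T$, there is exactly one such vertex, namely $\rho(S)|_Y$.
\item If $S\subsetneq T$, there is none, because $Q_S\subseteq F_{|T|-1}$ and $f_T$
is forbidden in $F_{|T|-1}$.
\item If $S\not\subseteq T$, their number is even, because flipping a fixed color
of $S\setminus T$ pairs them off.
\end{enumerate}
Hence $AB=I$. This forces $C|_Y$ to have at least $|\cS|$ elements, and by Sauer's
Lemma it has at most $|\cS|$. So $A$ and $B$ are square, and therefore $BA=I$. For
each $u\in C|_Y$ we obtain
\[
1=(BA)_{u,u}=\sum_{S\in\cS}B_{u,S}A_{S,u}
\equiv\#\{S\in\cS:\rho(S)|_Y=u\}\pmod 2 .
\]
Thus $S\mapsto\rho(S)|_Y$ is a surjection between finite sets of the same size,
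which proves Theorem~\ref{thm:main}.\qed

\subsection{Chains of Ample Classes}

The same proof recovers the extension found by \citet{RR22}.

\begin{corollary}\label{cor:ample}
Let $\emptyset=F_{-1}\subset F_0\subset\cdots\subset F_m=C$ be ample classes, with
$C$ of VC dimension $d$. Suppose that for each $j$, no member of
$\sh(F_j)\setminus\sh(F_{j-1})$ contains another. Then $C$ has a proper unlabeled
compression scheme of size $d$. In particular this holds for every ample class of
VC dimension $d$ that contains a $(d-1)$-maximum class.
\end{corollary}

\begin{proof}
If $S$ is first shattered by $F_j$, choose $Q_S$ in $F_j$ and $f_S$ forbidden in
$F_{j-1}$, and define $\rho(S)$ as before. On unshattered sets give $\rho$ any value
in $C$. Repeat the proof above with $\cS=\sh(C|_Y)$. Case~2 holds because a proper
subset of $T$ is shattered strictly earlier than $T$, and
Lemma~\ref{lem:classical} bounds the size of $C|_Y$ by $|\cS|$. For the last
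statement, append $C$ to a flag of the $(d-1)$-maximum subclass.
\end{proof}

\section{A Maximum Class with No Corner-Peeling}\label{sec:counter}

\begin{theorem}\label{thm:counter}
There is a $5$-maximum class $C^\star\subseteq\{0,1\}^{12}$ that cannot be
corner-peeled.
\end{theorem}

We first construct a flag of the $6$-cube, in which a hexagon is held in place by
three further vertices. We then combine two copies of the flag, so that each copy
holds the three vertices of the other in place.

\subsection{A Flag of the 6-Cube}

Write the vertices of $\{0,1\}^6$ as pairs $(x,y)$ of subsets of $\Z_3$. The colors
are $x_i$ and $y_i$ for $i\in\Z_3$, and we call $i$ their \emph{index}. Define
\begin{align*}
N&=\{(\{i,i+1\},\{i\}):i\in\Z_3\}, & F_1&=\{(x,y):x\subseteq y,\ |y|\le1\},\\
F_0&=\{(\emptyset,\emptyset)\}, & F_2&=\{(x,y):x\subseteq y,\ |y|\le2\}\cup N .
\end{align*}
The map $\tau(x,y)=(\Z_3\setminus(-x),\,-y)$, where $-x=\{-i:i\in x\}$, is a
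symmetry of the cube. Put $G_k=\tau(F_k)$ for $k=0,1,2$. In particular,
\begin{equation}\label{eq:G}
G_2=\{(x,y):x\cup y=\Z_3,\ |y|\le2\}\ \cup\ \{(\{i+1\},\{i\}):i\in\Z_3\}.
\end{equation}
Let $F_{5-k}=\{0,1\}^6\setminus G_k$ for $k=0,1,2$, and let $F_{-1}=\emptyset$ and
$F_6=\{0,1\}^6$.

\begin{lemma}\label{lem:six}
The classes $F_{-1},F_0,\ldots,F_6$ form a flag of $\{0,1\}^6$.
\end{lemma}

\begin{proof}
Let $k\in\{0,1,2\}$. The sizes of $F_0,F_1,F_2$ are $1,7,22$, so $|F_k|=\Phi_k(6)$.
Consider a set of $k+1$ colors. If their indices are distinct, the all-ones label
is forbidden in $F_k$, since every member of $F_k$ has $|x\cup y|\le k$. Otherwise
$k\geq 1$ and the set contains a pair $x_i,y_i$. The label $(x_i,y_i)=(1,0)$ occurs
on no member of $F_1$. It occurs on just one member of $F_2$, whereas shattering
three colors would require two. Hence $F_k$ is $k$-maximum, and so is $G_k$.

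By Lemma~\ref{lem:classical}, $G_k$ contains an $S$-cube for each $k$-set $S$. The
values of this cube outside $S$ form a forbidden label of $F_{5-k}$. So $F_{5-k}$
shatters no set of size $6-k$. It has $2^6-\Phi_k(6)=\Phi_{5-k}(6)$ members, and is
therefore $(5-k)$-maximum.

All the inclusions are clear except $F_2\subset F_3$, which says that
$F_2\cap G_2=\emptyset$. The vertices of the first kind in \eqref{eq:G} have
$|x\cup y|=3$. Those of the second kind have $x\not\subseteq y$ and are not in $N$.
So neither kind lies in $F_2$.
\end{proof}

\subsection{Combining Two Flags}

Let the \emph{height} $h(u)$ of a vertex $u\in\{0,1\}^6$ be the least $k$ with
$u\in F_k$, and put
\[
C^\star=\{(u,v)\in\{0,1\}^6\times\{0,1\}^6:\ h(u)+h(v)\le5\}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Exactly $\binom6k$ vertices have height $k$, so
$|C^\star|=\sum_{j+k\le5}\binom6j\binom6k=\Phi_5(12)$. Take any six colors, of which
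$j$ are in the first factor and $k=6-j$ in the second. Choose a forbidden label of
$F_{j-1}$ on the former and one of $F_{k-1}$ on the latter. A pair $(u,v)$ carrying
both labels has $h(u)+h(v)\ge j+k=6$. So the six colors are not shattered, and
$C^\star$ is $5$-maximum.

Now consider the hexagon $W=\{(x,\emptyset):|x|=1\text{ or }2\}$. It meets neither
$F_2$ nor $G_2$. Thus
\[
h=2\text{ on }N,\qquad h=3\text{ on }W,\qquad h\ge4\text{ on }G_2 .
\]
Every $w\in W$ has two neighbors $a,b\in W\cup N$ whose fourth vertex $g$ lies in
$G_2$:
\[
\begin{array}{c|cc|c}
w&a&b&g\\\hline
(\{i\},\emptyset)&(\{i,i+1\},\emptyset)&(\{i-1,i\},\emptyset)&(\Z_3,\emptyset)\\
(\{i,i+1\},\emptyset)&(\{i+1\},\emptyset)&(\{i,i+1\},\{i\})&(\{i+1\},\{i\})
\end{array}
\]
The second row also shows that every vertex of $N$ has a neighbor in $W$. We apply
Lemma~\ref{lem:stuck} to
\[
Z=(W\times N)\cup(N\times W)\cup(N\times N)\subseteq C^\star .
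\]
A vertex $(w,v)\in W\times N$ has the neighbors $(a,v),(b,v)\in Z$, and the fourth
vertex $(g,v)$ has total height at least $4+2$. The case of $N\times W$ is
symmetric. For $(u,v)\in N\times N$, choose neighbors $w,w'\in W$ of $u,v$
respectively. Then $(w,v),(u,w')\in Z$ are neighbors of $(u,v)$, and the fourth
vertex $(w,w')$ has total height $3+3$. In each case the fourth vertex lies outside
$C^\star$.
\end{proof}

\section{Piecewise-Linear Arrangements}\label{sec:PL}

A \emph{PL hyperplane} in a PL $n$-ball is a properly embedded PL $(n-1)$-ball.
\citet{RR09} call a finite arrangement of these \emph{$d$-contractible} if any $k$
of them either have no common point or meet transversely in a PL $(n-k)$-ball, and
$d$ is the largest number that have a common point. The \emph{class} of the
arrangement records, for each complementary cell, its side of each hyperplane.

They also state that maximum classes arise in this way, by cutting a neighborhood
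of the cubical complex with the bisecting hyperplanes of the $n$-cube. We use their
construction, with an explicit neighborhood and an independent proof. We need one
standard fact: if two PL $n$-balls intersect in a PL $(n-1)$-ball lying in the
boundary of each, then their union is a PL $n$-ball \citep[Chapter~3]{RS82}.

\begin{proposition}\label{prop:PL}
Every nonempty ample class $C\subseteq\{0,1\}^n$ of VC dimension $d$ with no constant
color is the class of a $d$-contractible arrangement in a PL $n$-ball.
\end{proposition}

\begin{proof}
To each cube $Q\subseteq\{0,1\}^n$ assign a box in $[0,1]^n$. Its $i$th side is
$[0,\frac13]$, $[\frac23,1]$ or $[\frac13,\frac23]$, according as coordinate $i$ is
$0$, is $1$, or varies on $Q$. Let $K(C)$ be the union of the boxes of all cubes
contained in $C$, including single vertices.

We claim that $K(C)$ is a PL $n$-ball for every nonempty ample $C$. For $n=0$ it is
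a point. For $n\geq1$, with $R=C_0\cap C_1$, we have
\[
K(C)=\bigl(K(C_0)\times[0,\tfrac13]\bigr)\cup
\bigl(K(R)\times[\tfrac13,\tfrac23]\bigr)\cup
\bigl(K(C_1)\times[\tfrac23,1]\bigr).
\]
By Lemma~\ref{lem:classical} and induction, each nonempty piece is an $n$-ball. If
$C_0$ or $C_1$ is empty, there is only one piece. Otherwise $C$ shatters $\{n\}$, so
$R$ is nonempty. The outer pieces are disjoint, and they meet the middle piece in
the $(n-1)$-balls $K(R)\times\{\frac13\}$ and $K(R)\times\{\frac23\}$. Each of these
lies in the boundary of both pieces that contain it, and the claim follows.

Let $P_i=\{p\in K(C):p_i=\frac12\}$. For $S\subseteq[n]$, let $C^S$ be the result of
reducing $C$ in all the colors of $S$. By Lemma~\ref{lem:classical} it is ample, and
it is nonempty exactly when $C$ shatters $S$. The part of $K(C)$ where
$\frac13<p_i<\frac23$ for all $i\in S$ is the product
$K(C^S)\times(\frac13,\frac23)^S$. So if $S$ is shattered, the $P_i$ with $i\in S$
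meet transversely in a properly embedded $(n-|S|)$-ball, and otherwise they have no
common point. The arrangement is therefore $d$-contractible.

Finally, for $c\in\{0,1\}^n$ let $O_c=\{p:|p_i-c_i|<\frac12\text{ for all }i\}$. The
box of $Q$ meets $O_c$ exactly when $c\in Q$. In that case the intersection is convex
and contains the point with coordinates $(1+c_i)/3$. Hence $K(C)\cap O_c$ is a single
cell if $c\in C$, and is empty otherwise.
\end{proof}

\begin{corollary}
There is a $5$-contractible arrangement of $12$ PL hyperplanes in the $12$-ball
whose class cannot be corner-peeled. Hence assertion \textup{(P)} is false.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:PL} to the class of Theorem~\ref{thm:counter}.
\end{proof}

\begin{remark}
The argument given for (P) replaces a ball of cubes by another, $U'$, through a
Pachner move. It then asserts that the vertices peeled from $\partial U'$ before its
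interior vertex have no neighbors outside $U'$. This step is unjustified already for
the three-dimensional ball $U'=\{0,1\}^4\setminus\{0000\}$. Once $0100$ and then
$1100$ have been peeled, the largest surviving cube of $U'$ through $1000$ is a
square of $\partial U'$. So $1000$ may then be a corner of a cube attached to that
square from outside.
\end{remark}

\section{Conclusions and Open Problems}

We have proved the compression theorem (C) in full, and have refuted the peeling
theorem (P) from which it was originally deduced. Some special cases of (P) are known
to hold. Ample classes can be corner-peeled if they have VC dimension at most $2$
\citep{MR14,CCMW22}, or if they are realized by affine hyperplanes in a convex set
\citep{H04,KM23}. The non-embeddability corollary drawn from (P) is also true, having
been proved independently and in stronger form by \citet{RRB14}.

We have not proved that the class of \emph{every} $d$-contractible arrangement can be
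compressed to size $d$. By Proposition~\ref{prop:PL}, that would answer the following
question, which \citet{G26} settles for $d\le3$ and lists as open for $d\geq 4$.

\begin{question}
Does every finite ample class of VC dimension $d$ have an unlabeled compression
scheme of size $d$?
\end{question}

By the argument of Section~\ref{sec:compress}, it would suffice to choose an $S$-cube
$Q_S\subseteq C$ for each shattered set $S$, so that for no shattered set $T$ do the
projections $Q_S|_T$ with $S\subsetneq T$ cover $\{0,1\}^T$.

\begin{question}
Is there a $3$-maximum class with no corner-peeling whose verification is as short as
that of Theorem~\ref{thm:counter}?
\end{question}

\end{document}
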